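# Treasure Search Optimization with weak weights: polynomial cost on rugged landscapes and an exponential gain from teleportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treasure Search Optimization (TSO), proposed by Sharma, couples $N$ explorers with persistent noise to a hunter. The hunter drifts toward their Gibbs-weighted average and can teleport there when the objective improves. We prove that this division of labor gives an exponential advantage over a single swarm with additive noise.

We study the implemented iteration with a weight parameter $\alpha$ of order $N^{-1/2}$, the opposite of the usual Laplace regime. The drift then follows a smoothed objective, while teleportation acts as a dry friction directed by the true one. This friction is too weak to hold the hunter in traps on the slopes of the smoothed landscape, yet it cancels the bias caused by smoothing. On a class of rugged, non-separable objectives, the hunter is within $\tilde O(N^{-1/2})$ of the global minimizer after $\tilde O(N^{1/2})$ iterations, with constants polynomial in the dimension $d$. Accuracy $\varepsilon$ thus costs $\mathrm{poly}(d)\,\tilde O(\varepsilon^{-3})$ evaluations, and no parameter is annealed. On objectives of the same class, additive-noise consensus-based optimization needs $\varepsilon^{-d/50}$ evaluations for every choice of its constant parameters. So does TSO once teleportation is switched off.

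***AMS subject classifications.*** 90C26, 90C56, 65K10, 65C35, 60J20

## 1 Introduction

A swarm that keeps its noise can go on exploring, but it resolves the objective only at its own width. A swarm that loses its noise resolves fine detail, but it may collapse in the wrong place. Sharma [1] designed TSO to avoid this choice. That paper proves well-posedness of a smoothed mean-field model and locates a steady state within $O(1/\alpha)$ of the minimizer. Its experiments favor TSO over consensus-based optimization (CBO). It leaves open whether the algorithm converges, and whether the hunter provably achieves something that a single swarm cannot. We answer both questions for a class of rugged objectives.

**Swarms with persistent noise.** The analysis of CBO [2, 3, 4] rests on the Laplace principle and hence on large $\alpha$. For additive noise, Fornasier, Huang, Klemenc and Malaspina [5] prove global mean-field convergence and transfer it to particles using [6]. They point out that their particle estimates are in general subject to the curse of dimensionality. Bianchi, Dragomir and Priser [7] obtain long-time particle bounds for a clipped scheme, with $\alpha$-dependent constants and a term $N^{-2/d}$. Much better dependence on $d$ is available for anisotropic degenerate noise when the objective is separable [8, 9].

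**Smoothing and its bias.** A cloud of samples estimates the gradient of a smoothed objective [10], and [1, Section 4] formally interprets the TSO drift in this way. Smoothing removes traps but displaces the minimizer. Yi, Pan, Shi and Qu [11] quantify this trade-off: with fixed smoothing they reach a neighborhood of the minimizer, and they anneal to go further. Graduated optimization [12] also shrinks the smoothing radius.

**Weak weights and the hunter.** We show that TSO needs no such schedule. If $\alpha\asymp N^{-1/2}$, the Gibbs tilt of the consensus point and its sampling noise have the same size. The tilt points down a smoothed objective $F$. The sampling noise supplies the hunter with small trial steps, which it tests on the true objective $f$. When teleportation attempts are rare, the resulting motion is described by

$$\dot y=-\nabla F(y)-\gamma\,\frac{\nabla f(y)}{|\nabla f(y)|},\qquad \gamma\asymp\frac1{\alpha\sqrt N}.\tag{1.1}$$

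The second term has size $\gamma$ however steep or flat $f$ is. It therefore cannot stop the hunter where $|\nabla F|>\gamma$, and it pins the hunter at a true minimizer where $|\nabla F|<\gamma$. It disappears in the mean-field limit at fixed $\alpha$. Equation (1.1) is only a guide; the proofs use the finite-time estimates of Proposition 3.1.

It is known that small greedy random steps produce normalized gradient descent [13, 14]. Our proof also uses the classical ideas of averaging [15] and drift analysis [16]. The new point is that the hunter-explorer loop generates both terms of (1.1) at once.

**Contributions.**

- (i) We estimate the mean velocity of the hunter, including the feedback of teleportation on the swarm, with dimension-free constants (Proposition 3.1).
- (ii) We prove global convergence at polynomial cost for the finite, time-discrete algorithm with its hard acceptance rule (Theorem 4.1). This covers quadratics with bounded unstructured perturbations and a regular central well (Corollary 4.2).
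- (iii) We prove that additive CBO with arbitrary constant parameters, and TSO without teleportation, are exponentially more expensive on the class of Theorem 4.1 (Theorem 5.1).

**Organization.** Section 2 recalls the algorithm. Section 3 studies the velocity of the hunter, Section 4 proves convergence, and Section 5 proves the lower bounds.

**Notation.** We write $\langle T\rangle=N^{-1}\sum_iT^i$ for averages over explorers. The Euclidean and Frobenius norms are $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$. Balls are denoted by $\mathbb B(x,r)$, positive and negative parts by $t_\pm$, and the standard normal density by $\varphi$.

## 2 The TSO iteration

### 2.1 The scheme

Set

$$\mathfrak m_k=\frac{\langle X_ke^{-\alpha f(X_k)}\rangle}{\langle e^{-\alpha f(X_k)}\rangle},\qquad \mathrm M_k=\frac{\kappa_1\mathfrak m_k+\kappa_2Y_k}{\kappa_1+\kappa_2}.$$

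Let $J^i_k\sim\mathrm{Poisson}(\lambda_Jh)$, $\xi^i_k,\zeta^i_k\sim\mathcal N(0,I_d)$ and $B_k\sim\mathrm{Bernoulli}(q)$ be independent, where $q=1-e^{-\lambda_Yh}$. The explorers move by

$$X^i_{k+1}=X^i_k-h\eta_1(X^i_k-\mathfrak m_k)-h\eta_2(X^i_k-Y_k)+(1-\cos\phi)J^i_k(\mathrm M_k-X^i_k)+W^i_k,\tag{2.1}$$

with $W^i_k=\sigma\sqrt h\,\xi^i_k+\sigma_J\sin\phi\,(J^i_k)^{1/2}\zeta^i_k$. The hunter forms $\hat Y_{k+1}=Y_k+\beta h(\mathfrak m_{k+1}-Y_k)$ and moves to

$$Y_{k+1}=\begin{cases}\mathfrak m_{k+1}&\text{if }B_{k+1}=1\text{ and }f(\mathfrak m_{k+1})<f(\hat Y_{k+1}),\\ \hat Y_{k+1}&\text{otherwise.}\end{cases}\tag{2.2}$$

This is the scheme of [1, Section 6.1] with the $\eta_2$ term retained. An iteration uses at most $N+2$ evaluations of $f$. We denote by $\mathcal F_k$ the $\sigma$-field of all variables drawn up to the construction of $(X_k,Y_k)$.

Put

$$A^i_k=1-h(\eta_1+\eta_2)-(1-\cos\phi)J^i_k,\qquad P^i_k=h\eta_1+\frac{\kappa_1(1-\cos\phi)}{\kappa_1+\kappa_2}J^i_k,$$

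and let $a=\mathbb EA$, $b=\mathbb E(A+P)$. Then (2.1) reads

$$X^i_{k+1}-Y_k=A^i_k(X^i_k-Y_k)+P^i_k(\mathfrak m_k-Y_k)+W^i_k.\tag{2.3}$$

**Assumption 1.** We have $h,\sigma,\lambda_Y,\kappa_1,\kappa_2>0$ and $\eta_1,\eta_2,\lambda_J,\sigma_J\ge0$. Moreover, $0<\beta h<1$, $0<b<1$ and $\|A\|_{48}<1$.

The condition $b<1$ says that the hunter feeds back on the swarm. The first experiment of [1] has $h=0.1$, $\eta_1=\lambda_J=\kappa_1=\kappa_2=1$, $\eta_2=0$ and $\phi=\beta=0.5$. It satisfies Assumption 1: there $|A|\le0.9e^{J/20}$, so $\mathbb E|A|^{48}\le0.9^{48}\exp(0.1(e^{2.4}-1))<1$.

We call $h,\eta_1,\eta_2,\lambda_J,\phi,\kappa_1,\kappa_2,\beta,\lambda_Y$ and the ratio $\sigma_J/\sigma$ the *design parameters*.

### 2.2 The smoothed objective and the weight parameter

The recursion $Z_{k+1}=A_kZ_k+W_k$ contracts in $L^{48}$. Let $Z$ have its stationary law. Conditionally on the jump counts, $Z\sim\mathcal N(0,SI_d)$ with $S\ge\sigma^2h$. The width $s$ of the cloud is given by

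$$s^2=\mathbb ES=\frac{\sigma^2h+\lambda_Jh\,\sigma_J^2\sin^2\phi}{1-\mathbb EA^2}.\tag{2.4}$$

We define the smoothed objective and compute its gradient by differentiating the Gaussian density:

$$F(y)=s^{-2}\,\mathbb E[Sf(y+Z)],\qquad \nabla F(y)=s^{-2}\,\mathbb E[Zf(y+Z)].\tag{2.5}$$

For $\lambda_J=0$, this $F$ is the limit as $\alpha\to0$ of the free energy in [1, Section 4], taken at width $s$.

Define

$$r=b(1-\beta h),\qquad p_0=\frac{\beta h}{1-r},\qquad \nu=\sqrt{1-a^2},\qquad w_0=\frac{(1-p_0)\,q\,\nu}{\sqrt{2\pi(1-r^2)}}.$$

Note that $(1-p_0)(1-r)=(1-b)(1-\beta h)>0$. Given a *friction level* $\gamma>0$, we take

$$\alpha=\frac{w_0}{p_0(1-a)\,s\,\gamma\,\sqrt N}.\tag{2.6}$$

## 3 Macroscopic velocity of the hunter

Section 4 will show that, over short times and for $s=1$, the proposals $\sqrt N(\mathfrak m_k-Y_{k-1})$ behave like the following chain.

Let $\xi_j\sim\mathcal N(0,I_d)$ and $B_j\sim\mathrm{Bernoulli}(q)$, $j\ge1$, be independent. Let $\chi_j\in\{0,1\}$ be random variables with $\chi_j\le B_j$, which indicate teleportations. For fixed $u,v\in\mathbb R^d$, put $\hat V_0=v$ and

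$$\hat U_j=b\hat V_{j-1}+u+\nu\xi_j,\qquad \hat V_j=(1-\beta h)(1-\chi_j)\hat U_j,\qquad \hat\Delta=\sum_{j=1}^\ell(\hat U_j-\hat V_j).\tag{3.1}$$

Here $u$ represents the Gibbs tilt, and $\hat\Delta$ is the rescaled displacement of the hunter in $\ell$ steps.

**Proposition 3.1.** *Let $K\ge1$. There are $C,c_*>0$ and $\vartheta\in(0,1)$, depending only on $K$ and the design parameters, such that the following hold for all $d,\ell$ and all unit vectors $e,n$.*

*(i) If $u\cdot e\le0$, then for any choice of the $\chi_j$,*

$$\mathbb E[e\cdot\hat\Delta]\le\ell\,(p_0\,u\cdot e+w_0)+C(1+|u|+|v|).$$

*(ii) Let $\chi_j=B_j\mathbf 1\{n\cdot\hat U_j<0\}$. If $n\cdot e>0$, $p_0|u|\le Kw_0$ and $p_0\,u\cdot e\le\vartheta w_0\,n\cdot e$, then*

$$\mathbb E[e\cdot\hat\Delta]\le-c_*\ell\,n\cdot e+C(1+|v|).$$

*Moreover, $\vartheta\to1$ as $\lambda_Y\to0$ with the other parameters fixed.*

*Proof.* The generic constants $c,C$ in this proof do not depend on $q$. Let $I_{ij}=\prod_{l=i}^j(1-\chi_l)$, with empty products equal to one, and set

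$$T_j=\sum_{i=1}^jr^{j-i}I_{ij},\qquad \Gamma_j=\nu\sum_{i=1}^jr^{j-i}I_{ij}\xi_i,\qquad \Gamma^0_j=\nu\sum_{i=1}^jr^{j-i}\xi_i.$$

Iterating (3.1), and separately summing it, gives

$$\hat V_j=(1-\beta h)(T_ju+\Gamma_j)+r^jI_{1j}v,\qquad \hat\Delta=\sum_{j=1}^\ell\big(u+\nu\xi_j-(1-b)\hat V_j\big)+b(v-\hat V_\ell).\tag{3.2}$$

In particular, $\mathbb E|e\cdot\hat V_j|\le C(1+|u|)+r^j|v|$ for every unit vector $e$. Write $\bar c=(1-p_0)(1-r)$ and $p_j=1-\bar c\,\mathbb ET_j$. Then

$$\Big|\mathbb E[e\cdot\hat\Delta]-\sum_{j=1}^\ell e\cdot(p_ju-\bar c\,\mathbb E\Gamma_j)\Big|\le C(1+|u|+|v|).\tag{3.3}$$

Since $1-(j-i+1)q\le\mathbb EI_{ij}\le1$, we have

$$p_0\le p_j\le p_0+Cq+r^j.\tag{3.4}$$

If $l$ is the last teleportation time up to $j$, then $\Gamma_j=\Gamma^0_j-r^{j-l}\Gamma^0_l$. Hence

$$\Gamma_j=\Gamma_j^0-\sum_{l=1}^jr^{j-l}\chi_lI_{l+1,j}\,\Gamma^0_l.\tag{3.5}$$

The variable $e\cdot\Gamma^0_l$ is a centered Gaussian with variance $\nu^2(1-r^{2l})/(1-r^2)$, and it is independent of the $B_i$. Therefore

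$$-\bar c\,e\cdot\mathbb E\Gamma_j\le\bar c\sum_{l\le j}r^{j-l}q\,\mathbb E(e\cdot\Gamma^0_l)_+\le w_0.$$

Together with (3.3) and (3.4), this proves (i).

In case (ii), the $\chi_j$ are functions of the variables $n\cdot\xi_i$ and $B_i$ only. Thus $\bar c\,\mathbb E\Gamma_j=w_jn$ for real numbers $w_j$, $j\ge1$. Also $|u|\le Cq$. We bound $w_j$ from below in two ways.

*First bound.* We have $I_{ij}=1$ exactly when the trajectory issued from $\hat U_i$ without teleportation has a nonnegative $n$-component at all times $l\in[i,j]$ with $B_l=1$. With all other variables fixed, $I_{ij}$ is therefore nondecreasing in $n\cdot\xi_i$. It follows that $\mathbb E[I_{ij}\,n\cdot\xi_i]\ge0$. Keeping only the term $i=j$ gives

$$w_j\ge\bar c\,\nu q\,\mathbb E\,\varphi\big(n\cdot(b\hat V_{j-1}+u)/\nu\big)\ge0.$$

When $r^{j-1}|v|\le1$, the argument of $\varphi$ has first absolute moment at most $C$. Markov's inequality then gives $w_j\ge cw_0$ with $c\in(0,1)$. At most $C(1+|v|)$ indices are excluded.

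*Second bound.* All real numbers $z,z'$ satisfy $-z\mathbf 1\{z'<0\}\ge z_--|z'-z|$. We apply this with $z=n\cdot\Gamma^0_l$ and $z'=n\cdot\hat U_l$. This pair is independent of $B_l$. By (3.1), (3.2) and (3.5),

$$\mathbb E|z'-z|\le C(q+r^l|v|).$$

Using also $1-I_{l+1,j}\le\sum_{i=l+1}^jB_i$ in (3.5), we obtain

$$w_j\ge\bar c\,q\sum_{l=1}^jr^{j-l}\Big(\mathbb E(n\cdot\Gamma^0_l)_--C(q+r^l|v|)-Cq(j-l)\Big)\ge(1-Cq)w_0-Cjr^j(1+|v|).$$

Set $w_-=w_0\max\{c,1-Cq\}$ and $p_+=p_0+Cq$. We have shown that

$$\sum_{j=1}^\ell w_j\ge\ell w_--C(1+|v|),\qquad \sum_{j=1}^\ell p_j\le\ell p_++C.$$

By (3.3), part (ii) holds with $\vartheta=(1-q)p_0w_-/(p_+w_0)$ and $c_*=qw_-$. Finally, $\vartheta=1-O(q)$. ∎

**Remark 3.1.** In the application, $u=-w_0\nabla F/(p_0\gamma)$ and $n=\nabla f/|\nabla f|$. For small $q$ and large $j$, the velocity $p_ju-w_jn$ is close to $w_0/\gamma$ times the right side of (1.1). If $\nabla F(y)=y-z$, then (1.1) is the Frank–Wolfe flow for $f$ on $\mathbb B(z,\gamma)$. In this sense the swarm selects a trust region, and the hunter minimizes the true objective inside it.

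## 4 Global convergence at polynomial cost

We assume that at each point either the swarm or the hunter sees a way toward the minimizer. A single number $D$ bounds all sizes in the problem.

**Assumption 2** (with constants $K,\gamma,D$ and $R\in[1,D]$). The objective $f$ has a global minimizer $x_{\min}$, and

$$|f(x)-f(y)|\le D\,(1+|x-x_{\min}|+|y-x_{\min}|)\,|x-y|.\tag{4.1}$$

There is $\Psi\in C^2(\mathbb R^d)$ with $\Psi(x_{\min})=0$ and

$$\|\nabla^2\Psi\|\le D,\qquad \Psi(y)\ge|y-x_{\min}|^2/D,\qquad |\nabla\Psi(y)|\ge|y-x_{\min}|/D.$$

Put $e=\nabla\Psi(y)/|\nabla\Psi(y)|$, and let $\vartheta$ be as in Proposition 3.1. Every $y$ with $0<\Psi(y)\le4R^2$ satisfies at least one of the following conditions.

- **(S)** $\nabla F(y)\cdot e\ge(1+1/D)\gamma$.
- **(H)** The gradient $\nabla f$ exists and is $D$-Lipschitz on $\mathbb B(y,1/D)$, and $|\nabla f(y)|\ge|y-x_{\min}|/D$. With $n=\nabla f(y)/|\nabla f(y)|$,
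$$n\cdot e\ge1/D,\qquad|\nabla F(y)|\le K\gamma,\qquad(\nabla F(y)+\vartheta\gamma n)\cdot e\ge0.$$

In essence, $\Psi$ is a Lyapunov function for (1.1). Where (S) holds, $f$ may be nonsmooth and have any number of local minima. Where (H) holds, $F$ may point the wrong way or have spurious minima of its own. In particular, $x_{\min}$ need not be a critical point of $F$.

**Theorem 4.1.** *There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 1 and 2 hold with $D\ge\max\{D_0,d,s,1/s,1/\gamma\}$, where $D_0$ depends only on $K$ and the design parameters. Let $N\ge3$ satisfy $N\ge(D\log N)^{C_0}$, and choose $\alpha$ by (2.6). Start from any configuration with*

$$Y_0=\langle X_0\rangle,\qquad\Psi(Y_0)\le R^2,\qquad\max_i|X^i_0-Y_0|\le D.$$

*Then, with probability at least $1-1/N$,*

$$|Y_k-x_{\min}|\le\frac{(D\log N)^{C_1}}{\sqrt N}\qquad\text{for all }k\text{ with }(D\log N)^{C_1}\sqrt N\le k\le N.$$

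*In particular, accuracy $\varepsilon\le1/3$ is reached with probability at least $1-\varepsilon^2$ using $(D\log(1/\varepsilon))^{O(1)}\varepsilon^{-3}$ evaluations of $f$.*

**Corollary 4.2.** *Let Assumption 1 hold and let $M\ge1$. There is $c_0>0$, depending only on $M$ and the design parameters, with the following property. Let $D\ge d$ be large in terms of these quantities, let $\rho,\mu\in[1/D,D]$, and let*

$$f(x)=\tfrac12(x-z)\cdot Q(x-z)+f_1(x),\qquad I_d\le Q\le MI_d,$$

*where $f_1$ is any $D$-Lipschitz function with $|f_1|\le D$. Suppose that a global minimizer $x_{\min}$ satisfies $|z-x_{\min}|\le c_0\rho$, and that $\mu I_d\le\nabla^2f\le M\mu I_d$ on $\mathbb B(x_{\min},2\rho)$. Then Theorem 4.1 applies with $s=D^3$, $\gamma=\rho/4$, $\Psi=|\cdot-x_{\min}|^2$, $R=D$, and with $D^4$ in place of $D$.*

*Proof.* Take $K=5M$ and $c_0=\vartheta/(8M^2)$. By (2.5), $|\nabla F(y)-Q(y-z)|\le D/s$. For $D\ge1/c_0$ this gives

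$$|\nabla F(y)-Q(y-x_{\min})|\le2Mc_0\rho=\vartheta\gamma/M.$$

If $|y-x_{\min}|\ge\rho$, then $\nabla F\cdot e\ge3\gamma$, so (S) holds. Otherwise $n\cdot e\ge1/M$, $|\nabla F|\le5M\gamma$ and $\nabla F\cdot e\ge-\vartheta\gamma/M$, so (H) holds. ∎

For example, the Rastrigin function in any rotated coordinates qualifies with $M=2$, $\rho=1/12$ and $D=O(d)$.

The rest of this section proves Theorem 4.1. Subsection 4.1 controls the cloud, Subsection 4.2 compares the hunter with (3.1), and Subsection 4.3 concludes.

### 4.1 The explorer cloud

Translate so that $x_{\min}=0$ and $f(0)=0$. Rescaling space replaces $s$ by $1$ and $\gamma$ by $s\gamma$, leaves $\alpha$ unchanged, and preserves the hypotheses with $D^3$ in place of $D$. We therefore assume $s=1$.

Let $\omega=D\log N$. We write $x\lesssim y$ if $x\le\omega^Cy$ with an absolute exponent $C$. We choose $D_0$ larger than the finitely many parameter-dependent constants that occur below. We choose $C_0$ last, so that the quantities which are $\lesssim N^{-1/4}$ are smaller than any required fixed negative power of $\omega$.

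Note that $\alpha\lesssim N^{-1/2}$ and $\{\Psi\le4R^2\}\subset\mathbb B(0,D^2)$. Define

$$u(y)=-(1-a)\alpha\sqrt N\,\nabla F(y)=-\frac{w_0}{p_0\gamma}\nabla F(y).$$

By (4.1), both $|u|$ and the Lipschitz constant of $u$ are $\lesssim1$ on $\mathbb B(0,3D^2)$. With $Y_{-1}=Y_0$, put

$$x^i_k=X^i_k-\langle X_k\rangle,\qquad g_k=\sqrt N(\mathfrak m_k-\langle X_k\rangle),$$

$$U_k=\sqrt N(\mathfrak m_k-Y_{k-1}),\qquad V_k=\sqrt N(\mathfrak m_k-Y_k).$$

Then $U_0=V_0=g_0$ and $\sqrt N(Y_k-Y_{k-1})=U_k-V_k$. For $k\ge1$, we have $V_k=0$ after a teleportation and $V_k=(1-\beta h)U_k$ otherwise. Averaging (2.3) gives the exact identity

$$U_{k+1}=\langle A_k+P_k\rangle V_k+g_{k+1}-\langle A_k\rangle g_k+\Xi_{k+1},\qquad \Xi_{k+1}=\sqrt N\,\langle(A_k-a)x_k+W_k\rangle.\tag{4.2}$$

Let $\ell_0=\lceil\omega\rceil$. Given $\Lambda$, call a time $k$ *regular* if $|U_k|\le\Lambda$, $\langle|x_k|^3\rangle\le\Lambda$ and, in case $k\ge\ell_0$,

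$$|\langle x_kx_k^\top\rangle-I_d|+|(1-a)g_k-u(Y_k)|+|\langle A_{k-1}\rangle-a|+|\langle A_{k-1}+P_{k-1}\rangle-b|\le\Lambda N^{-1/4}.\tag{4.3}$$

Let $\tau$ be the first time that is not regular, and let $\tau'$ be the first time with $|Y_k|>2D^2$. Both are stopping times.

**Lemma 4.3.** *For a suitable $\Lambda\lesssim1$, we have $\mathbb P(\tau\le\min\{\tau',2N\})\lesssim N^{-3}$.*

*Proof.* Define processes, independent across $i$, by

$$Z^i_{k+1}=A^i_kZ^i_k+W^i_k,\qquad Q^i_{k+1}=|A^i_k|(Q^i_k+1)+P^i_k,\qquad Z^i_0=x^i_0,\quad Q^i_0=0.$$

Minkowski's inequality and Assumption 1 give $\|Z^i_k\|_{48}+\|Q^i_k\|_{48}\lesssim1$. By (2.3) and induction,

$$|X^i_k-Y_{k-1}-Z^i_k|\le N^{-1/2}Q^i_k\max_{j<k}|U_j|,\tag{4.4}$$

where the right side is zero for $k=0$.

For $k\ge\ell_0$, let $\hat Z^i_k$ solve the same recursion as $Z^i_k$, but started at time $k-\ell_0$ from independent copies of $Z$. The $\hat Z^i_k$ are i.i.d. copies of $Z$, independent of $\mathcal F_{k-\ell_0}$. Moreover,

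$$\|Z^i_k-\hat Z^i_k\|_{48}\lesssim\|A\|_{48}^{\ell_0}\le N^{-1}.$$

Suppose that $T^i$ are independent centered vectors of dimension at most $d^2$, with $\|T^i\|_p\lesssim1$ and $p\in\{8,16\}$. The Marcinkiewicz–Zygmund and Markov inequalities give

$$\mathbb P(|\langle T\rangle|>t)\lesssim(t\sqrt N)^{-p}.\tag{4.5}$$

We claim that, for each $k$, each of the following statements fails with probability $\lesssim N^{-4}$.

- (a) $\langle|Z_k|^6+Q_k^6\rangle\lesssim1$.
- (b) $|\langle A_k\rangle-a|+|\langle A_k+P_k\rangle-b|\le N^{-1/4}$.
- (c) $|\Xi_{k+1}|\lesssim1+\langle|x_k|^2\rangle^{1/2}$.
- (d) If $k\ge\ell_0$ and $y=Y_{k-\ell_0}$ satisfies $|y|\le2D^2$, then $\langle|Z_k-\hat Z_k|^6\rangle\le N^{-3}$ and
$$|\langle\hat Z_k\rangle|+|\langle\hat Z_k\hat Z_k^\top\rangle-I_d|+|\langle\hat Z_kf(y+\hat Z_k)\rangle-\nabla F(y)|\le N^{-1/4}.$$

For (a) and (b), use (4.5) with $p=8$ and $p=16$ respectively. For (c), condition on $\mathcal F_k$ and apply Bernstein's inequality for weighted sums of sub-exponential variables [17, Theorem 2.8.2] to each coordinate. The first part of (d) is Markov's inequality. The second is (4.5) with $p=16$, conditionally on $\mathcal F_{k-\ell_0}$, since $|zf(y+z)|\lesssim1+|z|^3$.

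Assume now that (a)–(d) hold at all times up to $2N$, and let $k\le\min\{\tau',2N\}$. Suppose inductively that $|U_j|\le\sqrt N$ for $j<k$. Then (4.4) and (a) give, for $j\le k$,

$$\langle|X_j|^6\rangle\lesssim1,\qquad \langle f(X_j)^3\rangle\lesssim1.$$

We use $f\ge0$, $\langle x_j\rangle=0$, and the inequalities $0\le1-e^{-t}\le t$ and $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$. They yield

$$\big|g_j+\alpha\sqrt N\,\langle x_jf(X_j)\rangle\big|\lesssim N^{-1/2},\qquad|g_j|\lesssim1.\tag{4.6}$$

By (4.2), (b) and (c), we have $|U_j|\le\frac{1+b}2|U_{j-1}|+\omega^C$ for $1\le j\le k$. Hence $|U_k|\lesssim1$, with an exponent independent of $k$. In particular $|U_k|\le\sqrt N$, which closes the induction.

Finally, let $k\ge\ell_0$ and $y=Y_{k-\ell_0}$. The bound $|U_j|\lesssim1$, together with (4.4) and (d), gives

$$|Y_k-y|+\langle|X_k-y-\hat Z_k|^6\rangle^{1/6}\lesssim N^{-1/2}.$$

By Hölder's inequality, (4.1) and (d),

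$$|\langle x_kx_k^\top\rangle-I_d|+|\langle x_kf(X_k)\rangle-\nabla F(y)|\lesssim N^{-1/4}.$$

Now (4.3) follows from (4.6), (b) and the Lipschitz bound on $u$. ∎

We fix such a $\Lambda$, enlarged so that $\Lambda\ge\omega$ and $|u|\le\Lambda$ on $\mathbb B(0,3D^2)$.

**Lemma 4.4.** *If $k\ge\ell_0$ is regular, then the conditional law of $\Xi_{k+1}$ given $\mathcal F_k$ is at total variation distance $\lesssim N^{-1/4}$ from $\mathcal N(0,\nu^2I_d)$.*

*Proof.* Write $\Xi_{k+1}=\sigma\sqrt h\,\xi+\sum_iT^i$, where $\xi=\sqrt N\langle\xi_k\rangle$ is standard Gaussian and

$$T^i=N^{-1/2}\big((A^i_k-a)x^i_k+\sigma_J\sin\phi\,(J^i_k)^{1/2}\zeta^i_k\big).$$

These terms are conditionally independent and centered. For a Borel set $E$, let $\psi(z)=\mathbb P(z+\sigma\sqrt h\,\xi\in E)$. Its second and third directional derivatives are bounded independently of $E$ and $d$.

Following Lindeberg, replace the $T^i$ one at a time by Gaussian vectors with the same covariances. This changes $\mathbb E\psi(\sum_iT^i)$ by at most $C\sum_i\mathbb E|T^i|^3\lesssim N^{-1/2}$. The total covariance of the $T^i$ is

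$$\operatorname{Var}(A)\langle x_kx_k^\top\rangle+\lambda_Jh\,\sigma_J^2\sin^2\phi\,I_d.$$

By (4.3) and (2.4) with $s=1$, it differs from $(\nu^2-\sigma^2h)I_d$ by $\lesssim N^{-1/4}$. Interpolating between the two covariances and using the bound on $\nabla^2\psi$ finishes the proof. ∎

### 4.2 Progress over a block of iterations

Let $\ell=\lceil D^3\Lambda\rceil$ and $L_k=\sqrt{N\Psi(Y_k)}$. Assumption 2 gives

$$D^{-2}\le|\nabla\sqrt\Psi|\le D^2\quad\text{away from }0,\qquad |y|^2/D\le\Psi(y)\le D|y|^2.$$

**Lemma 4.5.** *There are $H,L_*\lesssim1$, with $H\ge D^2\ell\Lambda$, such that the following holds. Put $\iota_k=L_{k+\ell}-L_k$ if $\tau>k+\ell$, and $\iota_k=-H$ otherwise. On the event that $\ell_0\le k<\tau$ and $L_*\le L_k\le2R\sqrt N$,*

$$|\iota_k|\le H,\qquad\mathbb E[\iota_k\mid\mathcal F_k]\le-D^{-3}.$$

*Proof.* We condition on $\mathcal F_k$ throughout. Put $y=Y_k$, $u=u(y)$, $v=V_k$ and $\Delta=\sqrt N(Y_{k+\ell}-y)$.

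On an enlarged probability space, use at each step $j=1,\dots,\ell$ a maximal coupling, conditionally on the past, of $\Xi_{k+j}$ with $\nu\xi_j\sim\mathcal N(0,\nu^2I_d)$. The coupling does not use $B_{k+j}$. The variables $\xi_j$ and $B_{k+j}$ are then all independent, and we use them to drive (3.1). By Lemma 4.4, the probability that $\tau>k+\ell$ and some coupling fails is $\lesssim N^{-1/4}$.

If $\tau>k+\ell$ and all couplings succeed, then (4.2) and (4.3) give

$$|Y_{k+j}-y|\lesssim N^{-1/2},\qquad |U_{k+j}-bV_{k+j-1}-u-\nu\xi_j|\lesssim N^{-1/4},\qquad1\le j\le\ell.$$

Consequently, $|U_{k+j}-\hat U_j|\lesssim N^{-1/4}$ provided $\chi_1,\dots,\chi_{j-1}$ agree with the true teleportation indicators.

*Case (S).* Let the $\chi_j$ be the true indicators. Proposition 3.1(i) gives

$$\mathbb E[e\cdot\hat\Delta]\le-\ell w_0/D+C\Lambda.$$

*Case (H).* Let $\chi_j=B_{k+j}\mathbf 1\{n\cdot\hat U_j<0\}$. Proposition 3.1(ii) gives

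$$\mathbb E[e\cdot\hat\Delta]\le-\ell c_*/D+C\Lambda.$$

In this case we must compare the decisions. On $\{\tau>k+\ell\}$, the points $\mathfrak m_{k+j}$ and $\hat Y_{k+j}$ are at distance $\lesssim N^{-1/2}$ from $y$, and their difference is a positive multiple of $U_{k+j}$. By the mean value theorem and (H), the difference $f(\mathfrak m_{k+j})-f(\hat Y_{k+j})$ has the sign of $n\cdot U_{k+j}+\epsilon_j$, where $|\epsilon_j|\lesssim(\sqrt N|y|)^{-1}$. When the couplings succeed, a first disagreement at step $j$ therefore requires

$$|n\cdot\hat U_j|\lesssim\pi_0:=N^{-1/4}+(\sqrt N|y|)^{-1}.$$

The density of $n\cdot\hat U_j$ is at most $1/\nu$, so this has probability $\lesssim\pi_0$.

In both cases, the choice of $\ell$ gives $\mathbb E[e\cdot\hat\Delta]\le-3$. There is also an event $\mathcal B$ with $\mathbb P(\mathcal B)\lesssim\pi_0$ such that $|\Delta-\hat\Delta|\le1$ on $\{\tau>k+\ell\}\setminus\mathcal B$.

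By (3.2), we can choose a deterministic $H_0\lesssim1$ with $H_0\ge\ell\Lambda$ and $H_0\ge\mathbb E|\hat\Delta|^2$. Let $\delta=e\cdot\Delta$ if $\tau>k+\ell$, and $\delta=-H_0$ otherwise. Then

$$\delta\le e\cdot\hat\Delta+1+(|\hat\Delta|-H_0)_++(H_0+|\hat\Delta|)\mathbf 1_{\mathcal B}.$$

The third term has mean at most $\mathbb E|\hat\Delta|^2/(4H_0)\le1/4$. The fourth has mean at most $2H_0\mathbb P(\mathcal B)^{1/2}$. This is at most $1/2$ if $L_*$ is a large enough power of $\omega$, because $\sqrt N|y|\ge L_*/\sqrt D$. Hence $\mathbb E\delta\le-1$.

Take $H=D^2H_0$, so that $|\iota_k|\le H$. Concavity of the square root and Taylor's formula give

$$\iota_k\le|\nabla\sqrt\Psi(y)|\,\delta+\frac{DH_0^2}{4L_k}$$

when $\tau>k+\ell$. The same inequality holds by definition when $\tau\le k+\ell$. After enlarging $L_*$ to at least $D^3H_0^2$, the right side has mean at most $-\frac34D^{-2}\le-D^{-3}$. ∎

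### 4.3 Proof of Theorem 4.1

Let $k_j=\ell_0+j\ell$. Call $j$ *active* if $k_j<\tau$ and $L_*\le L_{k_j}\le2R\sqrt N$. Put $G_j=\iota_{k_j}$ for active $j$, and $G_j=-D^{-3}$ otherwise. Let $t=16D^3H^2\log N$. By Lemma 4.5 and the Azuma–Hoeffding inequality, for $m\ge1$,

$$\mathbb P\Big(\sum_{l=i}^{i+m-1}G_l>t-\frac m{2D^3}\Big)\le\exp\Big(-\frac{(t+m/(2D^3))^2}{8mH^2}\Big)\le e^{-t/(4D^3H^2)}=N^{-4}.$$

With probability at least $1-1/N$, none of these events occurs with $k_{i+m}\le2N$, and $\tau>\min\{\tau',2N\}$ by Lemma 4.3. On this event, we show by induction on $j$ that, whenever $k_j\le2N$,

$$k_j<\tau,\qquad L_{k_j}\le\max\Big\{R\sqrt N-\frac j{2D^3},\,L_*\Big\}+H+t\le2R\sqrt N.\tag{4.7}$$

The last inequality holds by the choice of $C_0$.

Suppose that (4.7) holds for all smaller indices and that $\tau\le k_j$. Before time $\tau$, the hunter stays within $\ell\Lambda/\sqrt N\le1$ of $\{\Psi\le4R^2\}$. Thus $\tau\le\tau'$, a contradiction. So $k_j<\tau$. Up to time $k_j$, the process $L$ then changes by at most $H$ in any $\ell$ consecutive steps. In particular, $L_{k_0}\le R\sqrt N+H$.

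Let $i\le j$ be the smallest index such that $i,\dots,j-1$ are all active. If $i=0$, then

$$L_{k_j}\le R\sqrt N+H+t-\frac{j}{2D^3}.$$

If $i>0$, then $L_{k_{i-1}}<L_*$, and hence $L_{k_j}\le L_*+H+t$. This proves (4.7).

For $j\ge2RD^3\sqrt N$ and $k_j\le k\le\min\{k_{j+1},N\}$, we obtain $L_k\le L_*+2H+t\lesssim1$. Hence $|Y_k|\lesssim N^{-1/2}$, as claimed. The evaluation count follows by taking $N=\lceil(D\log(1/\varepsilon))^C\varepsilon^{-2}\rceil$ with a large absolute constant $C$. ∎

## 5 Comparison between additive CBO and TSO

The single-swarm method with persistent noise studied in [5], and used for comparison in [1], is

$$X^i_{k+1}=X^i_k-\lambda(X^i_k-\mathfrak m_k)+\varsigma\,\xi^i_k.\tag{5.1}$$

The step size has been absorbed into $\lambda\in(0,1]$ and $\varsigma\ge0$. In the next theorem, the parameters of (5.1) may be tuned with full knowledge of $f$ and $\varepsilon$. We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis.

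**Theorem 5.1.** *Fix TSO parameters satisfying Assumption 1. There are $d_0$ and an absolute constant $C$ such that, for $d\ge d_0$ and $0<\varepsilon\le d^{-C}$, there is a $d^7$-Lipschitz objective $f$ with a unique global minimizer $x_{\min}$ for which the following hold. All agents start at $2\mathbf e_1$.*

*(a) TSO with $\gamma=1/8$ and a suitable $N$ brings the hunter within $\varepsilon$ of $x_{\min}$, with probability at least $1-\varepsilon^2$, using at most $(d\log(1/\varepsilon))^C\varepsilon^{-3}$ evaluations.*

*(b) Run (5.1) for $T$ iterations with any $\lambda\in(0,1]$, $\varsigma\ge0$, $\alpha\ge0$ and $N\ge1$ such that $NT\le\varepsilon^{-d/50}$. The probability that some particle or consensus point comes within $\varepsilon$ of $x_{\min}$ is at most $\varepsilon^{d/50}$.*

*(c) The conclusion of (b) also holds for the explorers, consensus points and hunter of TSO with $\lambda_Y=0$, for all $\alpha\ge0$ and $NT\le\varepsilon^{-d/50}$.*

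The objective is a quadratic bowl with a thin ridge and a slightly displaced minimizer. A wide swarm never sees the displacement. A narrow swarm either has weights too weak to localize it, or weights so strong that it cannot cross the ridge.

*Proof.* Auxiliary notation is local to this proof.

**The objective.** Let $\delta=\sqrt\varepsilon$ and $w=d^{-4}$. Let $\psi$ be the continuous function that equals $1$ on $[1,1+w]$, vanishes outside $(1-w,1+2w)$, and is affine on the two remaining intervals. Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,1)$. Set

$$f^0(x)=(1-\psi(x_1))\min\{|x|^2,d^2\}+\psi(x_1)(3-x_1),\qquad f(x)=f^0(x)-2\delta x_2\,\chi\Big(\frac x{K_0\delta}\Big).$$

The last term has a Hessian of operator norm $O(1/K_0)$. For a large absolute constant $K_0$, we therefore have $I_d\le\nabla^2f\le3I_d$ on $\mathbb B(0,3/4)$. Outside $\mathbb B_0:=\mathbb B(0,K_0\delta)$ we have $f=f^0\ge0$. Hence $x_{\min}=\delta\mathbf e_2$, where $f=-\delta^2$, is the unique global minimizer. Both $f$ and $f^0$ are $d^7$-Lipschitz for large $d$.

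**Proof of (a).** We have $\|Z\|_{48}=O(\sqrt d)$, and the first coordinate of $Z$ has a bounded density. For $|y|\le7$, the truncation at $d^2$ changes $\mathbb E[Zf(y+Z)]$ by at most

$$d^{-5}\,\mathbb E\big[|Z|\,|y+Z|^7\big]=O(1/d).$$

By the Cauchy–Schwarz inequality, the ridge changes it by $O(d^{3/2}\sqrt w)=O(d^{-1/2})$. The cutoff term contributes $O(\delta^2)$. Thus

$$\nabla F(y)=2(y-x_{\min})+O(d^{-1/2}).$$

Take $\Psi=|\cdot-x_{\min}|^2$, $R=3$, $\gamma=1/8$, $K=8$ and $D=d^7$. For large $d$, condition (S) holds where $|y-x_{\min}|\ge1/4$. Elsewhere $n\cdot e\ge1/3$, and (H) holds. Theorem 4.1 gives (a).

**Reduction of (b) and (c).** With the same noise, the runs on $f$ and $f^0$ coincide until a particle enters $\mathbb B_0$. We may therefore work with $f^0$, provided we bound the probability of such an entrance.

The law of the run on $f^0$ is invariant under rotations fixing $\mathbf e_1$. Suppose a point is within $\delta^2$ of $\delta\mathbf e_2$. Then its projection on $\mathbf e_1^\perp$ makes an angle at most $\arcsin\delta$ with $\mathbf e_2$. The corresponding cap has normalized measure at most $\delta^{d-2}$. So all consensus points and hunter positions together contribute probability at most $2T\delta^{d-2}$.

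We will use the following bound. If $G\sim\mathcal N(0,v^2I_d)$ is independent of a random vector $G'$, then

$$\mathbb P(|G+G'|\le t)\le(t/v)^d.\tag{5.2}$$

In (c), each explorer receives fresh noise $\sigma\sqrt h\,\xi^i_k$. By (5.2), it lies in $\mathbb B_0$ at a given time with probability at most $\delta^{d/10}$. Since $NT\le\delta^{-d/25}$, a union bound proves (c).

**Proof of (b).** We may assume $\varsigma>0$, since otherwise nothing moves. Write $\bar X_k=\langle X_k\rangle$, $x^i_k=X^i_k-\bar X_k$, $\bar\xi_k=\langle\xi_k\rangle$ and $t_k=\mathfrak m_k-\bar X_k$. Then

$$x^i_{k+1}=(1-\lambda)x^i_k+\varsigma(\xi^i_k-\bar\xi_k),\qquad\bar X_{k+1}=\bar X_k+\lambda t_k+\varsigma\bar\xi_k.$$

The Gaussian arrays $(x^i_k)$ and $(\bar\xi_k)$ are independent. Each coordinate of $x^i_k$ has variance at most $\rho_k^2$, where

$$\rho_k=\varsigma\sqrt{\min\{k,1/\lambda\}}\le\rho:=\varsigma/\sqrt\lambda.$$

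Put $\Lambda=\delta^{-1/100}$, and choose $C$ so that $\Lambda\ge d^8$. A standard Gaussian vector then has norm above $\Lambda$ with probability at most $e^{-\Lambda}\le\delta^d$. Let $\mathcal E$ be the event that

$$|x^i_k|\le\Lambda\rho_k,\qquad\Big|\sum_{l=j}^{k-1}\bar\xi_l\Big|\le\Lambda\sqrt{(k-j)/N}\qquad\text{for all }i\text{ and all }j<k\le T.$$

Then $\mathbb P(\mathcal E^c)\le(NT+T^2)\delta^d$. On $\mathcal E$,

$$|t_k|\le\min\{\Lambda\rho_k,\ \alpha\Lambda^3\rho_k^2\}.\tag{5.3}$$

The first bound holds because $t_k$ is a convex combination of the $x_k^i$. For the second, the derivative of the weighted mean in $\alpha$ is minus the weighted covariance of position and objective. Its norm is at most $d^7(\Lambda\rho_k)^2$.

*Case 1: a wide swarm, $\rho>\sqrt\delta$.* If $\rho_k<\sqrt\delta$, then $k\lambda<1$. On $\mathcal E$ this gives $|X^i_k-2\mathbf e_1|\le3\Lambda\sqrt\delta<1$, so $X_k^i\notin\mathbb B_0$.

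If $\rho_k\ge\sqrt\delta$, consider the last $\ell=\lceil\delta^{1/4}\min\{k,1/\lambda\}\rceil$ steps before time $k$. The noise received by particle $i$ in these steps has standard deviation $\varsigma\sqrt\ell\ge\delta^{1/8}\rho_k$ per coordinate. It is independent of the position at time $k-\ell$ and of the first drift increment. On $\mathcal E$, the other drift increments sum to at most

$$2(\ell-1)\lambda\Lambda\rho_k\le2\Lambda\delta^{1/4}\rho_k.$$

Since $2\Lambda\delta^{1/8}+K_0\delta^{3/8}\le\delta^{1/10}$, the bound (5.2) gives

$$\mathbb P(\mathcal E,\ X^i_k\in\mathbb B_0)\le\delta^{d/10}.\tag{5.4}$$

*Case 2: $\rho\le\sqrt\delta$, and either $N=1$ or $\alpha N\le\delta^{-1/8}$.* Let $\ell=\lceil\delta N/\varsigma^2\rceil\le2\delta N/\varsigma^2$. If $N=1$, the center $\bar X$ has no drift. Otherwise, by (5.3), its drift over $\ell$ steps is at most $2\delta\alpha N\Lambda^3\le\delta^{3/4}$ on $\mathcal E$.

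For $k<\ell$, it follows that $|X^i_k-2\mathbf e_1|\le3\Lambda\sqrt\delta<1$ on $\mathcal E$. For $k\ge\ell$, the vector $\varsigma\sum_{l=k-\ell}^{k-1}\bar\xi_l$ has variance at least $\delta$ per coordinate and is independent of $x^i_k+\bar X_{k-\ell}$. Hence (5.2) again gives (5.4).

*Case 3: $\rho\le\sqrt\delta$, $N\ge2$ and $\alpha N>\delta^{-1/8}$.* Let $z^i_k=x^i_k\cdot\mathbf e_1$, and put

$$\alpha'=\min\{\alpha,1/\rho\},\qquad \Theta_k=\langle\min\{z_k^2/\rho^2,1\}\rangle\in[0,1].$$

Suppose that all particles lie in the slab $\{1\le x_1\le1+w\}$, where $f^0=3-x_1$. Then $t_k\cdot\mathbf e_1$ is the derivative at $\alpha$ of the convex function $\theta\mapsto\log\langle e^{\theta z_k}\rangle$, which vanishes at $0$. Using $\langle z_k\rangle=0$ and $e^y-1-y\ge\min\{y^2,1\}/3$, we get

$$\lambda\,t_k\cdot\mathbf e_1\ge\frac\lambda{\alpha'}\log\langle e^{\alpha'z_k}\rangle\ge\frac\lambda{\alpha'}\log\Big(1+\frac{(\alpha'\rho)^2\Theta_k}3\Big)\ge\frac{\alpha'\varsigma^2}6\,\Theta_k.\tag{5.5}$$

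Let $m=\lceil1/\lambda\rceil\le2/\lambda$. Given the deviations up to time $j$, each $z^i_l$ with $l\ge j+m$ is Gaussian with variance at least $\rho^2/5$. The conditional mean of $\Theta_l$ is therefore bounded below by a positive absolute constant. Condition successively on blocks of length $2m$ and use $e^{-x}\le1-x/5$ on $[0,4]$. This gives absolute constants $c_2\in(0,1)$ and $C_2$ such that

$$\mathbb E\exp\Big(-\theta\sum_{l=j}^{k-1}\Theta_l\Big)\le C_2e^{-c_2\theta(k-j)}\qquad\text{whenever }0\le\theta m\le2.\tag{5.6}$$

Take $\mu=c_2\delta^{-1/8}/3$. Then $\mu\le1/\rho$ and $\mu\le c_2\alpha'N/3$, and (5.6) applies with $\theta=\mu\alpha'\varsigma^2/6$. By independence of the two arrays and Chernoff's bound,

$$\begin{aligned}
&\mathbb P\Big(\sum_{l=j}^{k-1}\Big[\frac{\alpha'\varsigma^2}6\Theta_l+\varsigma\,\bar\xi_l\cdot\mathbf e_1\Big]\le-\frac w4\Big)\\
&\qquad\le C_2\exp\Big(-\frac{\mu w}4+(k-j)\mu\varsigma^2\Big(\frac\mu{2N}-\frac{c_2\alpha'}6\Big)\Big)\le C_2e^{-\mu w/4}\le\delta^d.
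\end{aligned}\tag{5.7}$$

On $\mathcal E$, the particles stay within $w/16$ of $\bar X$, and $\bar X$ moves by at most $w/8$ per step. Suppose that a particle reaches $\mathbb B_0$. Let $k$ be the first time with $\bar X_k\cdot\mathbf e_1<1+w/4$, and let $j-1$ be the last earlier time with $\bar X_{j-1}\cdot\mathbf e_1>1+3w/4$. At times $j,\dots,k-1$, all particles are in the slab. Between times $j$ and $k$, the first coordinate of $\bar X$ drops by at least $w/4$. By (5.5), the event in (5.7) then occurs. Summing over $j$ and $k$ bounds the probability of this by $T^2\delta^d$.

In every case, the probability in (b) is at most

$$NT\delta^{d/10}+(NT+2T^2)\delta^d+2T\delta^{d-2}\le\delta^{d/25}=\varepsilon^{d/50}.\qquad∎$$

**Remark 5.1.** The lower bound concerns constant parameters, additive noise and a start from a common point. It does not cover annealed or degenerate noise. Objectives such as those in Corollary 4.2 can also be minimized by smoothing first and then switching to a local method. Theorems 4.1 and 5.1 show that TSO needs no switching rule or schedule, and that teleportation is what makes this possible.

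## 6 Concluding Remarks

With weights of order $N^{-1/2}$, TSO works at two scales at once. The explorers keep a fixed width and measure a smoothed slope. The hunter uses the fluctuations of their average to probe the true objective at scale $N^{-1/2}$. Under Assumption 2, this gives a global optimizer whose cost is polynomial in $D$ and $1/\varepsilon$, for the iteration exactly as it is implemented. For additive CBO, and for TSO without teleportation, the worst-case exponent of $1/\varepsilon$ on this class grows linearly with the dimension.

Some structural hypothesis is unavoidable, since minimizing general Lipschitz objectives requires exponentially many evaluations. Ours requires a friction level suited to the landscape: small enough to release the hunter from traps, and large enough to cancel the smoothing bias. We have not optimized the exponents $C_0$ and $C_1$, and our bounds cover $N$ iterations rather than all times. Choosing $\gamma$ adaptively, and finding the smallest swarm for which the mechanism works, remain open.
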